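\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Coresets for Decision Trees Beyond Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-tree is a recursive partition of $\R^d$ into at most $k$ axis-parallel boxes, each with a real label. Jubran, Sanches, Newman and Feldman showed that a signal, meaning a matrix with no missing entries, has a coreset for $k$-trees of size polynomial in $k\log(N)/\eps$ that can be built in $O(Nk)$ time. We determine the cost of dropping the signal assumption when the goal is a $(1+\eps)$-optimal $k$-tree. For every fixed $d\ge2$ and $\eps$, it is $2^{\Theta(k)}$.

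Every dataset of $N$ points has a subset of $2^{O(k)}$ points on which such a tree can be trained. The subset can be found in $2^{O(k)}N$ time, or with $2^{O(k)}$ bits of communication per machine, all up to logarithmic factors. Conversely, with two features and two labels, any finite approximation factor requires $2^{\Omega(k)}$ bits, even with unlimited interaction. If the running time must be subexponential in $k$, the optimal exponent of $N$ is exactly $2d-1$ under the Strong Exponential Time Hypothesis. For non-recursive partitions, $\Omega(N)$ bits are needed already for $20$ rectangles.

The lower bounds for trees come from showing that an optimal decision tree can run a nondeterministic register machine, whose registers are the $2d$ sides of the current box.
\end{abstract}

\section{Introduction}
A decision tree splits the feature space by axis-parallel cuts and predicts one value in each resulting box. Small trees are easy to read, so the number of leaves is often fixed in advance.

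\textbf{The goal} is to compute, for a given dataset and a given $k$, a tree with at most $k$ leaves whose loss is within a factor $1+\eps$ of the best such tree.

\textbf{A dataset} $D$ is a multiset of $N$ pairs $(x,y)\in\R^d\times\R$. It is a \emph{signal} if the vectors $x$ fill a grid, as the pixels of an image do. Tabular data is almost never a signal, and neither is a matrix with missing entries.

\textbf{Challenges.} Jubran, Sanches, Newman and Feldman~\cite{JSNF} identify several obstacles to training trees. We address three of them.\\
\textbf{(i) Sub-optimality.} Greedy induction has no approximation guarantee.\\
\textbf{(ii) Computation time.} The exact dynamic program takes about $N^{2d+1}$ time~\cite{Kob}.\\
\textbf{(iii) Distributed and streaming data.} One would like to train a single good tree without collecting all the data in one place.

\subsection{Coresets}
A coreset is a small summary that replaces the data during optimization. A \emph{strong} coreset approximates the loss of every model. For two-dimensional signals, \cite{JSNF} constructs a strong coreset of size $(k\log N)^{O(1)}/\eps^4$ in $O(Nk)$ time. General datasets have no small strong coreset, because a tree can isolate a single point~\cite{Ros,JSNF}.

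\textbf{Why this does not settle the matter.} The trees in that argument are chosen to expose the summary, and a training algorithm need never consider them. The argument leaves room for a small summary that is good enough for finding a near-optimal tree. Indeed, \cite{JSNF} reports good empirical results on data that is not a signal and asks for an explanation. The same paper suggests that the signal assumption is about as weak as a provable guarantee allows.

\subsection{Decision trees of arbitrary datasets}
\begin{definition}[$k$-segmentation, $k$-tree, loss]
A \emph{$k$-segmentation} is a partition of $\R^d$ into at most $k$ axis-parallel boxes, together with a function $s$ that is constant on each box. It is a \emph{$k$-tree} if the partition is obtained by repeatedly splitting a box with a test $x_i<\theta$. Its \emph{loss} is $\ell(D,s)=\sum_{(x,y)\in D}(s(x)-y)^2$. We write $\opt_k(D)$ for the minimum loss of a $k$-tree. An \emph{$\alpha$-approximation} has loss at most $\alpha\cdot\opt_k(D)$.
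\end{definition}

When we specify only the cuts of a tree, each leaf is labeled by the mean label of the points of $D$ in it. These means take one pass over the data.

\begin{definition}[Training coreset]
Fix a solver that maps subsets of $D$ to the cuts of a $k$-tree. A subset $C\subseteq D$ is a \emph{$(k,\eps)$-training coreset} if the solver returns the same cuts on every $P$ with $C\subseteq P\subseteq D$, and these cuts give a $(1+\eps)$-approximation for $D$.
\end{definition}

Size alone cannot measure arbitrary summaries for training, since the optimal tree is itself a small summary. We therefore also measure the time and the communication needed to find one. For summaries that are subsets we use one more quantity.

\begin{definition}[Helly number]
Let $\hel_d(k)$ be the least $h$ such that every dataset $D$ in $\R^d$ with $\opt_k(D)>0$ has a subset $C$ of at most $h$ points with $\opt_k(C)>0$.
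\end{definition}

A weighted subset that preserves $\opt_k$ up to any finite factor needs $\hel_d(k)$ points in the worst case.

\textbf{Previous work.} Kobourov et al.~\cite{Kob} study trees of loss zero. They give algorithms with running times $O(dN^{2d+1})$ and $O((k^3d)^kN^{1+o(1)})$, the second building on Ordyniak and Szeider~\cite{OS}. Under the Exponential Time Hypothesis they exclude time $f(d)N^{o(d/\log d)}$. That reduction uses large trees and growing dimension, so it gives no bound for any particular $d$. Gahlawat and Zehavi~\cite{GZ} study trees with few errors.

In the distributed setting, decision lists on Boolean features can be learned with polynomial communication~\cite{BBFM}. Kane, Livni, Moran and Yehudayoff~\cite{KLMY} relate the communication needed for proper learning to a Helly-type parameter; see also~\cite{BHMZ}. Nearly tight streaming bounds are known for a single split~\cite{TV}. We know of no earlier superpolynomial lower bound on the Helly number or the communication complexity of $k$-trees in fixed dimension.

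This leaves three questions. \textbf{(i)} Does every dataset have a training coreset that can be found in near-linear time and with little communication? \textbf{(ii)} Can the dependence on $k$ be polynomial, as it is for signals? \textbf{(iii)} Can trees and general segmentations be handled together, as they are for signals?

\subsection{Our Contribution}
The answers are yes, no and no. In this list $d\ge2$ and $\eps$ are fixed, and upper bounds omit logarithmic factors.\\
\textbf{(i):} Every dataset has a training coreset of size $2^{O(k)}$. It can be found in $2^{O(k)}N$ time, or with $2^{O(k)}$ bits per machine. The tree uses no extra leaves; see Theorem~\ref{thm:coreset}.\\
\textbf{(ii):} The exponential is necessary. We prove $\hel_d(k)=2^{\Theta(k)}$. Two machines need $2^{\Omega(k)}$ bits for any finite approximation factor, already with two features and two labels. If $e$ extra leaves are allowed, they still need $2^{\Omega(k/(e+1))}$ bits; see Corollary~\ref{cor:helly} and Theorem~\ref{thm:comm}.\\
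\textbf{(iii):} A $(1+\eps)$-approximation can be computed in $k^{O(1)}N^{2d-1}$ time. Under the Strong Exponential Time Hypothesis (SETH), time $2^{o(k)}N^{2d-1-\gamma}$ is impossible for every $\gamma>0$ and every finite factor; see Theorems~\ref{thm:dp} and~\ref{thm:time}. Thus the exponent of $N$ is $1$ if a factor $2^{O(k)}$ is allowed, and $2d-1$ if the dependence on $k$ is subexponential.\\
\textbf{(iv):} For $20$-segmentations in the plane, any finite factor needs $\Omega(N)$ bits. So (i) depends on the partition being recursive; see Theorem~\ref{thm:seg}.

\subsection{Novel technique: decision trees meet register machines}
Suppose that the data determines the coarse position of every cut of a perfect tree, but leaves $n+1$ choices for its fine position. Follow a path down the tree. Each of the $2d$ sides of the current box then stores a number in $\{0,\dots,n\}$, which we view as a register. A staircase of points at the corner of a leaf bounds the position of a new cut by a monotone function of an old one. It uses $O(n)$ points but only $O(1)$ leaves.

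Choices arise where two cuts cross. The cut that is made first stays straight, while the two halves of the other may move independently. We use this to make the tree choose which of two registers receives a larger value.

After $j$ choices there can be $2^j$ reachable boxes, none contained in another, and each may need its own data point to rule it out. Together the registers range over a $(2d-1)$-dimensional family of such boxes. This is the source of the exponent $2d-1$.

\subsection{Preliminaries}
Let $[n]=\{1,\dots,n\}$. Our algorithms assume that $\eps\in(0,1/2]$ and that coordinates and labels are integers in $[-U,U]$, where $U\ge\max\{N,k,d,8/\eps\}$. In the distributed setting, $D$ is divided arbitrarily among $M$ machines that talk to a coordinator. Lower bounds apply to randomized algorithms with success probability $2/3$, and SETH is assumed for such algorithms. We use two known results.

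\textbf{Disjointness}~\cite{KS,Raz}. Two parties holding $A,A'\subseteq[q]$ need $\Omega(q)$ bits to decide whether $A\cap A'=\emptyset$.

\textbf{Orthogonal vectors}~\cite{IPZ,Wil}. An instance of $r$-OV consists of sets $A_{i,t}\subseteq[q]$ for $i\in[r]$ and $t\in[h]$. A solution is a tuple $(a_1,\dots,a_r)\in[q]^r$ such that for every $t$ there is an $i$ with $a_i\in A_{i,t}$. Here $A_{i,t}$ lists the vectors of the $i$th family that vanish in coordinate $t$. Under SETH, for all $r\ge2$ and $\gamma>0$ there is a $c$ such that instances with $h\le c\log q$ cannot be decided in $O(q^{r-\gamma})$ time.

\textbf{Paper organization.} Section~\ref{sec:coreset} gives the algorithms. Section~\ref{sec:rigid} shows how two labels can force a prescribed partition. Section~\ref{sec:lower} gives the simulation and the lower bounds, and Section~\ref{sec:end} concludes. Full proofs are in the appendix.

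\section{Coreset Construction}\label{sec:coreset}
We replace the loss of a leaf by a small integer that few points can certify. A \emph{cost} is a function $\kappa$ from subsets of $D$ to nonnegative integers that is monotone under inclusion and has $\kappa(\emptyset)=0$.

\begin{definition}[Plan]
Let $j\ge1$ and $b\ge0$ be integers. A \emph{$(j,b)$-plan} has one of two forms.
\begin{itemize}
\item A leaf. It \emph{fits} $P\subseteq D$ if $\kappa(P)\le b$.
\item A \emph{header} $(i,j',b')$ with $i\in[d]$, $1\le j'<j$ and $0\le b'\le b$, followed by a threshold $\theta\in\{-U,\dots,U+1\}$, a left $(j',b')$-plan and a right $(j-j',b-b')$-plan. It \emph{fits} $P$ if the left plan fits $P_{<\theta}=\{(x,y)\in P:x_i<\theta\}$ and the right plan fits $P_{\ge\theta}=P\setminus P_{<\theta}$.
\end{itemize}
Order the $(j,b)$-plans with the leaf first, and the others lexicographically by header, decreasing threshold, left plan and right plan. Let $\first_{j,b}(P)$ be the first plan that fits $P$, or $\bot$ if none does.
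\end{definition}

A plan that fits $P$ fits all its subsets. Some $(j,b)$-plan fits $P$ exactly when some $j$-tree has total leaf cost at most $b$ on $P$. Given a bound $B$, let $\Solve(P)$ be $\first_{k,b}(P)$ for the least $b\le B$ for which this is not $\bot$. If there is no such $b$, let $\Solve(P)=\bot$.

\begin{lemma}\label{lem:witness}
Suppose that for every $b\le B$, every set of cost greater than $b$ has a subset of at most $w_0$ points of cost greater than $b$. Then for all $j\ge1$, $b\le B$ and $P\subseteq D$ there is $W\subseteq P$ with
\[
\first_{j,b}(W)=\first_{j,b}(P)\qquad\text{and}\qquad |W|\le w_0(3d+1)^{j-1}\binom{b+j-1}{j-1}.
\]
\end{lemma}

The proof pushes each threshold as far as the left subtree allows, an idea from~\cite{OS,Kob}. For a first application, replace coordinates by ranks, take $B=0$, and let $\kappa(P)$ be $1$ if $P$ has two different labels and $0$ otherwise. Then $w_0=2$.

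\begin{corollary}\label{cor:helly}
$\hel_d(k)\le2(3d+1)^{k-1}$.
\end{corollary}

\textbf{Rounding the loss.} The squared loss of a leaf may be spread over many points. We concentrate it on few points by random rounding, in the spirit of threshold sampling~\cite{DLT}. For a sufficiently large absolute constant $c_0$, put
\[
\delta=\eps/8,\qquad B=\lfloor 3k/\delta\rfloor,\qquad G=\lceil c_0d\log(U)/\delta\rceil,\qquad m=G(B+k).
\]
Let $Y$ be the set of multiples of $1/U$ in $[-U,U]$. Attach to each point $p=(x,y)$ an independent uniform offset $\xi_p\in\{0,\frac1N,\dots,\frac{N-1}N\}$. For a \emph{scale} $\lambda\in\{\frac12,1,2,4,\dots\}$, let $\Delta=\delta\lambda/k$ and define
\[
\hat\ell_p(c)=\Big\lfloor\frac{G(y-c)^2}{\Delta}+\xi_p\Big\rfloor,\qquad
\kappa_\lambda(P)=\Big\lfloor\frac1G\min_{c\in Y}\sum_{p\in P}\hat\ell_p(c)\Big\rfloor .
\]
Write $\Solve_\lambda$ for the solver with cost $\kappa_\lambda$.

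\begin{lemma}\label{lem:round}
(i) Every $P\subseteq D$ has a subset $P'$ of at most $2m$ points such that, for all $c\in Y$,
\[
\sum_{p\in P'}\hat\ell_p(c)\ge\min\Big\{m,\sum_{p\in P}\hat\ell_p(c)\Big\}.
\]
Hence Lemma~\ref{lem:witness} applies to $\kappa_\lambda$ with $w_0=2m$.

(ii) Let $\lambda$ be the first scale with $\Solve_\lambda(D)\ne\bot$. Then $\lambda\le U^{O(1)}$, and with probability at least $1-1/U$ the cuts of $\Solve_\lambda(D)$ give a $(1+\eps)$-approximation.
\end{lemma}

\textbf{Overview of Algorithm~\ref{alg}.} By the two lemmas, the solver's answer on $D$ is determined by a subset of at most
\[
w=2m(B+1)(3d+1)^{k-1}\binom{B+k-1}{k-1}=(d/\eps)^{O(k)}\log U
\]
points. We find a slightly larger subset with the same property by Clarkson's reweighting method~\cite{Cla}, which is known to suit distributed data~\cite{AKZ}. The algorithm trains on a weighted sample. It then doubles the weights of the unsampled points that have positive rounded loss.

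\begin{algorithm}[ht]
\caption{\textsc{Tree-Coreset}$(D,k,\eps)$}\label{alg}
Draw the offsets $\xi_p$\;
\For{$\lambda=\frac12,1,2,4,\dots$}{
 Give every point weight $1$\;
 \While{true}{
  $C:=$ the set of points in $\lceil c_0wm\log U\rceil$ independent draws, proportional to weight\;
  $\pi:=\Solve_\lambda(C)$\;
  \lIf{$\pi=\bot$}{go to the next scale}
  \lIf{$\pi$ fits $D$}{\Return $C$ with its offsets, and $\lambda$}
  $t:=$ the tree of $\pi$, each leaf labeled by a $c\in Y$ that minimizes its rounded loss on $C$\;
  $E:=\{p=(x,y)\in D\setminus C:\hat\ell_p(t(x))>0\}$\;
  \lIf{$E$ has at most a $1/(2w)$ fraction of the weight}{double the weights in $E$}
 }
}
\end{algorithm}

\begin{theorem}[Coreset]\label{thm:coreset}
For every dataset $D$, Algorithm~\ref{alg} returns a subset of $(d/\eps)^{O(k)}\log^3U$ points. With probability at least $1-1/U$, it is a $(k,\eps)$-training coreset for the solver $\Solve_\lambda$. On $M$ machines the expected communication is $M(d/\eps)^{O(k)}\log^{O(1)}U$ bits. For fixed $d$, the expected running time, including training, is $N(1/\eps)^{O(k)}\log^{O(1)}U$.
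\end{theorem}

Monotonicity also speeds up the dynamic program, as it does for one-dimensional histograms~\cite{GKS}. This gives the best exponent of $N$ that is possible with polynomial dependence on $k$, assuming SETH.

\begin{theorem}\label{thm:dp}
For fixed $d$, a $k$-tree that is a $(1+\eps)$-approximation can be computed deterministically in $N^{2d-1}(k\log(U)/\eps)^{O(1)}$ time.
\end{theorem}

\section{Rigid Partitions}\label{sec:rigid}
From now on $d\ge2$ is fixed, and constants may depend on it. Let $n\ge1$ be an integer.

\begin{definition}[Layout and realization]
A \emph{layout} is a partition of a box $Q\subset\R^d$ into boxes, called \emph{tiles}, with the following property. In every axis-parallel hyperplane, the union of the tile facets that lie in it is either empty or a $(d-1)$-dimensional box, called a \emph{wall}.

A \emph{realization} is a partition of $Q$ obtained by moving each side of each tile, except those on the boundary of $Q$, outward by $(\rho-n/2)\eta$. Here $\eta>0$ is sufficiently small, and $\rho\in\{0,\dots,n\}$ is the \emph{reach} of the tile at that side.
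\end{definition}

Repeatedly cutting boxes at previously unused coordinates always gives a layout.

A \emph{junction} is an interior point of $Q$ that lies on two walls and whose other $d-2$ coordinates are not coordinates of walls. There are two kinds. At a \emph{crossing}, both walls continue and four tiles meet. At a \emph{T-junction}, one wall, the \emph{stem}, ends on the other. Two tiles lie beside the stem, and the third tile is the \emph{bar}.

\begin{observation}\label{obs}
Every realization has the following properties.

(i) Let $F$ be a $(d-1)$-dimensional box in an interior wall. Suppose no other wall passes through the relative interior of $F$ from one side to the other. Then all tiles along one side of $F$ have the same reach $u$ there, and all tiles along the other side have reach $n-u$.

(ii) At a crossing, at least one of the two walls is \emph{straight}: the two tiles on the same side of it have equal reach there.
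\end{observation}

\begin{definition}[Gate and switch]
A \emph{gate} consists of a T-junction, a tile beside its stem, and a nondecreasing map $f:\{0,\dots,n\}\to\{-1,\dots,n\}$ with $f(n)\ge0$. The tile's two sides at the junction are named \emph{input} and \emph{output}. The gate requires that their reaches satisfy
\[
\rho_{\mathrm{out}}\le f(n-\rho_{\mathrm{in}}).
\]
No two gates may have both the same stem and the same bar.

A \emph{switch} consists of a crossing and two diagonally opposite tiles $X,Z$ at it. It requires that both reaches of $X$ at the crossing are less than $n$, and that at least one of the two reaches of $Z$ there is $0$.

A realization is \emph{valid} if it satisfies all gates and switches.
\end{definition}

Note that $n-\rho_{\mathrm{in}}$ is the reach of the neighbor across the input side. We often use two maps. The \emph{guard} sends $0$ to $-1$ and fixes every $z\ge1$. \emph{Rounding to $A$} sends $z$ to the largest element of $A\cup\{0\}$ that is at most $z$.

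\begin{lemma}[Rigidity]\label{lem:rigid}
Consider a layout of $T$ tiles with gates and switches, where each tile touches $O(1)$ of their junctions. There are $k=O(T)$ and a dataset $D$ of $O(T^d+Tn)$ points, with labels $\pm1$ and coordinates in $[O(Tn)]$, such that:
\begin{enumerate}
\item[(i)] $D$ has a $k$-segmentation of loss zero if and only if there is a valid realization.
\item[(ii)] If some valid realization is obtained by recursive splitting, then $\opt_k(D)=0$.
\item[(iii)] For each gate with map $f$ and each argument $z$, the dataset has at most one point, determined by the gate, $z$ and $f(z)$. The remaining points and the number $k$ do not depend on the maps.
\end{enumerate}
\end{lemma}

\textbf{Some intuition.} We paint each tile as a small checkerboard, so that every corner of every checkerboard cell is visible in the labels. A box has only $2^d$ corners, so a partition with no spare boxes must reproduce the cells. Corner counting is classical for planar rectangle partitions~\cite{Epp}, and we use a signed version that works in every dimension. Gates and switches become points of the wrong color that a tile must avoid.

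\section{Lower Bounds}\label{sec:lower}
\begin{definition}[Program]
A \emph{program} has one register for each of the $2d$ sides of a box. Registers take values in $\{0,\dots,n\}$ and start at $n$. The program is a list of instructions. An instruction names two registers on perpendicular sides and four nondecreasing maps $f_0\le f_1$ and $g_0\le g_1$ from $\{0,\dots,n\}$ to itself, each sending $0$ to $0$. A \emph{run} replaces the values $(u,v)$ of the two registers by either
\[
(f_0(u),g_1(v))\qquad\text{or}\qquad(f_1(u),g_0(v)).
\]
The program \emph{accepts} if in some run no register ever becomes $0$.
\end{definition}

\begin{lemma}[Simulation]\label{lem:sim}
For every program with $L\ge1$ instructions there are $k=O(L)$ and a dataset $D$ of $O(L^d+Ln)$ points with labels $\pm1$ such that the following holds. If the program accepts, then $\opt_k(D)=0$. Otherwise every $k$-segmentation has positive loss. The dataset is the one from Lemma~\ref{lem:rigid}, for a layout that does not depend on the maps of the program, and each of these maps is used in one gate.
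\end{lemma}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85,font=\small]
\fill[black!8] (3,3) rectangle (6,6);
\draw[thick] (0,0) rectangle (6,6);
\draw[thick] (3,0)--(3,6) node[above]{$V$};
\draw[thick] (0,3)--(6,3) node[right]{$H$};
\draw (0,4.6)--(3,4.6) (4.6,0)--(4.6,3) (0,1.5)--(3,1.5) (1.5,0)--(1.5,3);
\foreach \a/\b in {0.15/4.75,2.85/4.45,0.15/1.65,2.85/1.35}{
 \fill (\a,\b) circle (2.2pt); \fill (\b,\a) circle (2.2pt);}
\draw (1.5,1.5) circle (5pt);
\node at (2.55,4.2){$f_1$}; \node at (2.55,1.1){$f_0$};
\node at (4.2,2.6){$g_1$}; \node at (1.1,2.6){$g_0$};
\node at (0.75,0.75){$X$}; \node at (2.25,2.25){$Z$};
\node at (4.7,4.7){$R_t$};
\node[left] at (0,3){$u$}; \node[below] at (3,0){$v$};
\node[right] at (3,5.3){$u'$}; \node[above] at (5.3,3){$v'$};
\node[right] at (3,0.6){$\bar u$}; \node[above] at (0.6,3){$\bar v$};
\end{tikzpicture}
\caption{One instruction, inside the box $R_{t-1}$. Each dot marks the tile and junction of a gate. Unlabeled dots are guards, and the circle is a switch. The box $R_t$ is passed to the next instruction.}\label{fig}
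\end{figure}

\textbf{Overview of the simulation.} Figure~\ref{fig} shows one instruction. The two arms enforce $u'\le f_1(u)$ and $v'\le g_1(v)$. The corner enforces $\bar u\le f_0(u)$ and $\bar v\le g_0(v)$. One of $V,H$ is straight, so $u'=\bar u$ or $v'=\bar v$. The two walls that carry $u$ and $v$ through the corner also cross each other. The switch makes sure that a broken wall passes on the value $0$.

\begin{lemma}\label{lem:ov}
For every instance of $(2d-1)$-OV there is a program with $n=O(q)$ and $L=O(h+\log q)$ that accepts exactly when the instance has a solution. Each set $A_{i,t}$ affects only one instruction, which rounds a register to $\{3a:a\in[q]\}\cup\{3a+1:a\in A_{i,t}\}$.
\end{lemma}

The program distributes a fixed total among its registers and later collects it. Any rounding that changes a value shows up as a shortfall. Such conservation arguments are standard for lossy counter machines~\cite{Sch}.

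\begin{theorem}[Size and communication]\label{thm:comm}
There is $c>0$ such that the following hold for every $k\ge1/c$, already for datasets in the plane with labels $\pm1$.
\begin{enumerate}
\item[(i)] $\hel_2(k)\ge2^{ck}$.
\item[(ii)] Let $0\le e\le ck-1$ be an integer, let $\alpha<\infty$, and let $D$ be divided between two machines. Any protocol after which one machine outputs a $(k+e)$-segmentation of loss at most $\alpha\cdot\opt_k(D)$ needs $2^{ck/(e+1)}$ bits.
\end{enumerate}
\end{theorem}

For $e=0$ the hard instances have $k=O(\log N)$ and need $\Omega(N/\log N)$ bits. Sending the whole dataset is then optimal up to logarithmic factors. A streaming algorithm gives a protocol by passing its memory between the machines, so the bound also applies, up to a factor $2$, to its number of passes times its space.

\begin{theorem}[Time]\label{thm:time}
Assume SETH. For all $d\ge2$ and $\gamma>0$ there is $\beta>0$ such that no algorithm decides whether $\opt_k(D)=0$ in $O(2^{\beta k}N^{2d-1-\gamma})$ time, even for labels $\pm1$. The same holds for computing a $k$-tree that is an $\alpha$-approximation, for any finite $\alpha$.
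\end{theorem}

In a partition that is not recursive, the gates can form a cycle. Then a constant number of boxes is enough.

\begin{theorem}[Segmentations]\label{thm:seg}
Let $N$ points in the plane with labels $\pm1$ be divided between two machines. Computing a $20$-segmentation whose loss is within any finite factor of the best $20$-segmentation requires $\Omega(N)$ bits.
\end{theorem}

\section{Conclusions and Future Work}\label{sec:end}
Near-optimal decision trees can be trained on small subsets of arbitrary data, at a cost exponential in $k$, and this cost is unavoidable. The planar hard instances are binary matrices with missing entries. So the polynomial bounds of~\cite{JSNF} do require an assumption on the input, even if one only wants to train a tree.

Several questions remain. We have not determined how the base of the exponential depends on $d$ and $\eps$. We give no upper bound matching $2^{\Omega(k/(e+1))}$ for growing $e$. Our lower bounds concern multiplicative error, as does~\cite{JSNF}, and do not contradict the additive guarantees of uniform sampling. Finally, our results are worst-case bounds, and we have not tested Algorithm~\ref{alg} on real data.

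\begin{thebibliography}{99}\small
\bibitem{AKZ} S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.
\bibitem{BBFM} M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. COLT, 2012.
\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
\bibitem{Cla} K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
\bibitem{DLT} N. Duffield, C. Lund, M. Thorup. Learn more, sample less: control of volume and variance in network measurement. IEEE Trans. Inf. Theory, 2005.
\bibitem{Epp} D. Eppstein. Graph-theoretic solutions to computational geometry problems. WG, 2009.
\bibitem{GZ} H. Gahlawat, M. Zehavi. Learning small decision trees with few outliers: a parameterized perspective. arXiv:2505.15648.
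\bibitem{GKS} S. Guha, N. Koudas, K. Shim. Approximation and streaming algorithms for histogram construction problems. ACM Trans. Database Syst., 2006.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput. Syst. Sci., 2001.
\bibitem{JSNF} I. Jubran, E. Sanches, I. Newman, D. Feldman. Coresets for decision trees of signals. NeurIPS, 2021. arXiv:2110.03195.
\bibitem{KS} B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math., 1992.
\bibitem{KLMY} D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. COLT, 2019.
\bibitem{Kob} S. Kobourov, M. L\"offler, F. Montecchiani, M. Pilipczuk, I. Rutter, R. Seidel, M. Sorge, J. Wulms. The influence of dimensions on the complexity of computing decision trees. arXiv:2205.07756.
\bibitem{OS} S. Ordyniak, S. Szeider. Parameterized complexity of small decision tree learning. AAAI, 2021.
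\bibitem{Raz} A. Razborov. On the distributional complexity of disjointness. Theor. Comput. Sci., 1992.
\bibitem{Ros} G. Rosman, M. Volkov, D. Feldman, J. Fisher III, D. Rus. Coresets for $k$-segmentation of streaming data. NIPS, 2014.
\bibitem{Sch} Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS, 2010.
\bibitem{TV} H. Ta, H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394.
\bibitem{Wil} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci., 2005.
\end{thebibliography}

\appendix
\section{Coreset Construction}
Call a set \emph{$(j,b)$-feasible} if some $(j,b)$-plan fits it.

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
We use induction on $j$, and call $W$ a \emph{witness}. If $\kappa(P)>b$, put into $W$ a subset of at most $w_0$ points of cost greater than $b$. The leaf now fits $W$ only if it fits $P$. This settles $j=1$.

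For each header $(i,j',b')$, let $\theta$ be the largest threshold such that $P_{<\theta}$ is $(j',b')$-feasible. It exists because $P_{<-U}$ is empty. Add to $W$ the $(j',b')$-witnesses of $P_{<\theta}$ and $P_{<\theta+1}$, and the $(j-j',b-b')$-witness of $P_{\ge\theta}$.

Suppose that a plan with this header fits $W$. Its threshold is at most $\theta$, since otherwise its left plan would fit the witness of the infeasible set $P_{<\theta+1}$. Its right plan therefore fits the witness of $P_{\ge\theta}$, so that set is feasible. Hence the plan with this header and with
\[
\big(\theta,\ \first_{j',b'}(P_{<\theta}),\ \first_{j-j',b-b'}(P_{\ge\theta})\big)
\]
fits $P$. No earlier plan with this header fits $W$. Such a plan would have threshold $\theta$, and its two subplans would fit the witnesses of $P_{<\theta}$ and $P_{\ge\theta}$, so neither could be earlier than the one displayed.

Thus the first plan that fits $W$, if there is one, also fits $P$. Since $W\subseteq P$, we get $\first_{j,b}(W)=\first_{j,b}(P)$. Finally,
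\[
|W|\le w_0+3dw_0\sum_{j'=1}^{j-1}(3d+1)^{j'-1}\sum_{b'=0}^b\binom{b'+j'-1}{j'-1}.
\]
The inner sum is $\binom{b+j'}{j'}\le\binom{b+j-1}{j-1}$, and $3d\sum_{j'<j}(3d+1)^{j'-1}=(3d+1)^{j-1}-1$. The bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\textbf{Proof of (i).} For each point $p$ and integer $a\ge1$, the set $\{c\in\R:\hat\ell_p(c)\ge a\}$ is the disjoint union of a left ray and a right ray. The sum $\sum_{p\in P}\hat\ell_p(c)$ is the number of these rays that contain $c$. Keep the $m$ largest left rays and the $m$ largest right rays, and let $P'$ be the points they come from.

Left rays are nested. So if $z$ left rays contain $c$, then $\min\{m,z\}$ of the kept ones do. The same holds for right rays, which proves the inequality. Since $m\ge G(B+1)$, for $b\le B$ we have $\kappa_\lambda(P')>b$ whenever $\kappa_\lambda(P)>b$.

\textbf{Proof of (ii).} Once $4U^2G/\Delta<1/N$, all rounded losses vanish. So $\lambda\le U^{O(1)}$, and only $O(\log U)$ scales matter.

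Fix a scale, a value $c\in Y$, and a set $P$ that is the intersection of $D$ with a box. Put $\mu=\frac G\Delta\sum_{(x,y)\in P}(y-c)^2$ and $\hat\mu=\sum_{p\in P}\hat\ell_p(c)$. Since $\mathbb E\lfloor z+\xi_p\rfloor=\lfloor Nz\rfloor/N$, we have $\mu-1\le\mathbb E\hat\mu\le\mu$. Each term of $\hat\mu$ takes at most two consecutive nonnegative integer values, so the variance of $\hat\mu$ is at most $\mu$. By Bernstein's inequality, with probability at least $1-2\exp(-\tau)$,
\[
|\hat\mu-\mu|\le\sqrt{2\mu\tau}+\tau+1\le\delta\mu+\frac{\tau}{2\delta}+\tau+1 .
\]
For $\tau=\delta G$ this is at most $\delta\mu+G$. There are $U^{O(d)}$ choices of the scale, $c$ and $P$, so with probability at least $1-1/U$ the bound holds for all of them.

As the labels are integers, $\opt_1(P)$ is either $0$, attained at an integer, or at least $1/2$. Rounding the mean to $Y$ adds at most $N/(4U^2)\le\delta/4$ to the loss. So restricting $c$ to $Y$ costs a factor of at most $1+\delta$. Therefore
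\begin{equation}\label{eq:sandwich}
(1-\delta)\frac{\opt_1(P)}\Delta-2\ \le\ \kappa_\lambda(P)\ \le\ (1+3\delta)\frac{\opt_1(P)}\Delta+1 .
\end{equation}

Let $\lambda^*$ be the largest scale that is at most $\max\{\opt_k(D),1/2\}$. At that scale an optimal tree has total cost at most $2(1+3\delta)k/\delta+k\le3k/\delta$. Hence $\lambda\le\lambda^*$.

The tree $t$ of $\Solve_\lambda(D)$ minimizes the total cost. Sum~\eqref{eq:sandwich} over the leaves of $t$ and over those of an optimal tree. This gives
\[
(1-\delta)\ell(D,t)\le(1+3\delta)\opt_k(D)+3\delta\lambda .
\]
If $\opt_k(D)>0$, then $\lambda\le\opt_k(D)$, and so $\ell(D,t)\le(1+8\delta)\opt_k(D)$. Otherwise $\lambda=1/2$ and $\ell(D,t)<1/2$, which forces $\ell(D,t)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
We first compute $\Solve(P)$ for any cost. Each side of a box has at most $|P|+1$ relevant positions. For each $j\le k$, each $b\le B$ and each position of $2d-1$ fixed sides, store the outermost position of the last side for which the points in the box are $(j,b)$-feasible. By monotonicity, one lookup then tests the feasibility of any box.

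Fill the table in increasing order of $j$, finding each entry by binary search. To test a box, first evaluate its cost. Then, for each header, find the largest feasible left part by binary search and look up the remaining right part. The first plan is recovered from the top down in the same way. In total this takes $(|P|+1)^{2d-1}(k(B+1)\log U)^{O(1)}$ operations and cost evaluations.

Now take $P=D$ and the cost $\lfloor\opt_1(\cdot)/\Delta\rfloor$. This cost is monotone and satisfies~\eqref{eq:sandwich}. A range tree storing the sums of $1,y,y^2$ evaluates it on a box in $\log^{O(1)}U$ time. Try the scales in order. The argument following~\eqref{eq:sandwich} gives the approximation factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
\textbf{Correctness.} The algorithm abandons a scale only if $\Solve_\lambda(D)=\bot$. When it returns, $\pi=\Solve_\lambda(C)$ fits $D$. Thus $\pi=\Solve_\lambda(P)$ for every $C\subseteq P\subseteq D$, and Lemma~\ref{lem:round}(ii) applies. The size of $C$ is $O(wm\log U)$, as claimed.

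\textbf{Number of rounds.} Fix the offsets and a scale. Let $W$ be the union of the $(k,b)$-witnesses of $D$ over $b\le B$. Then $|W|\le w$ and $\Solve_\lambda(W)=\Solve_\lambda(D)$.

We claim that every set $E$ computed by the algorithm meets $W$. Otherwise the points of $W\setminus C$ have rounded loss zero under $t$, so $\pi$ fits $W$. Order plans first by their budget $b$. Then $\Solve_\lambda(D)=\Solve_\lambda(W)$ exists and comes no later than $\pi$. It also fits $C$, so it equals $\pi$. The algorithm would therefore have returned.

The tree $t$ has total rounded loss less than $G(B+k)=m$ on $C$. So $E$ is obtained from the set of all points of $D$ with positive rounded loss under $t$ by removing at most $m$ points. There are $U^{O(k)}$ possible trees, hence $U^{O(m)}$ possible sets $E$. A fixed set with more than a $1/(2w)$ fraction of the weight is missed by the sample with probability at most $U^{-c_0m/2}$. Since the sample misses $E$, a union bound shows that each round, with probability at least $1/2$, either ends the scale or doubles weights.

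After $J\ge1$ doublings, some point of $W$ has weight at least $2^{J/w}$. The total weight is at most $N\exp(J/(2w))$. Hence $J\le6w\ln N$, and all weights stay below $N^{O(1)}$. The expected number of rounds over all scales is $O(w\log^2U)$.

\textbf{Communication.} In each round the machines report their total weights. The coordinator assigns the draws to machines, receives the sample, and broadcasts the plan and its labels. To test whether $\pi$ fits $D$, each machine sends for each leaf the subset given by Lemma~\ref{lem:round}(i). The inequality in that lemma is preserved under disjoint unions, so these subsets decide the test. Finally the machines report their shares of the weight of $E$. Each round costs $M(d/\eps)^{O(k)}\log^{O(1)}U$ bits.

\textbf{Computational time.} The solver needs $\kappa_\lambda$ only up to the value $B+1$. This value, and a minimizing label when the cost is at most $B$, can be read from the $2m$ rays in the proof of Lemma~\ref{lem:round}(i). By the proof of Theorem~\ref{thm:dp}, computing $\Solve_\lambda(C)$ takes $(1/\eps)^{O(k)}\log^{O(1)}U$ time for fixed $d$. The other steps scan $D$, spending $(k\log(U)/\eps)^{O(1)}$ time per point.
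\end{proof}

\section{Rigid Partitions}
\begin{proof}[Proof of Observation~\ref{obs}]
If two tiles share a $(d-1)$-dimensional piece of boundary, their moved sides must coincide. So their reaches sum to $n$.

For (i), walk inside $F$ along a path that meets one other wall hyperplane at a time. At each such meeting, the adjacent tile changes on at most one side of $F$. Hence both reaches stay the same.

For (ii), take a small square around the crossing, perpendicular to both walls, and rescale it to $[0,1]^2$. Let $a,a'$ be the positions of the upper and lower halves of the vertical wall. Let $b,b'$ be those of the left and right halves of the horizontal wall. The four tiles have total area
\[
a(1-b)+(1-a)(1-b')+a'b+(1-a')b'=1+(a-a')(b'-b).
\]
This must equal $1$, so $a=a'$ or $b=b'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
\textbf{Colors.} For each tile $X$ and direction $l$, we choose a step function $a_{X,l}$ with values $\pm1$ on the $l$th interval of $X$. It equals $+1$ at the lower end and $-1$ at the upper end. A point $x\in X$ gets the color $\chi(x)=\prod_la_{X,l}(x_l)$.

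Let $p$ be the junction of a gate or switch, with walls perpendicular to directions $i$ and $j$. For each tile $X$ at $p$ and each $l\notin\{i,j\}$, prescribe $a_{X,l}(p_l)=1$. Then the four tiles at a switch alternate in color. The two tiles beside the stem of a gate have opposite colors.

For the bar of a gate, the coordinate of the stem is interior to the corresponding interval. Prescribe the bar's step function there so that, at $p$, the bar has the color opposite to the gate's tile. These prescriptions do not conflict, because no two gates share both stem and bar.

Use as few jumps as possible. Place them at coordinates that differ from each other and from those of all walls, gates and switches. Each tile becomes a checkerboard of $O(1)$ \emph{cells}, and the cells again form a layout. Let $k=O(T)$ be their number.

\textbf{The dataset.} In each direction choose one \emph{main coordinate} between every two consecutive wall coordinates of the new layout. Around each interior wall coordinate put $n$ further coordinates, at displacements $(a-\frac12-\frac n2)\eta$ for $a\in[n]$. All these coordinates define a grid. A side of reach $\rho$ covers exactly $\rho$ of the $n$ coordinates around its wall.

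A \emph{main point} is a grid point all of whose coordinates are main. Put every main point into $D$, labeled by its color. There are $O(T^d)$ of them.

Slide each gate or switch junction, without meeting a wall coordinate, until its other $d-2$ coordinates are main. Consider a tile with two sides at the junction. For $a,b\in\{0,\dots,n\}$, its \emph{point $(a,b)$} is the grid point reached from its nearest main point by going $a$ steps outward across the first side and $b$ steps across the second. The tile covers this point exactly when the two reaches are at least $a$ and $b$. If it does not, another tile at the junction does.

For a gate, add the point $(n-z,f(z)+1)$ of its tile for every $z$ with $f(z)<n$, where the input side is first. Label these points with the color opposite to the tile's color at the junction. Since $f$ is nondecreasing, the tile avoids them all exactly when the gate is satisfied. The other two tiles have the right color for them.

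For a switch, add the points $(n,0)$ and $(0,n)$ of $X$, and the point $(1,1)$ of $Z$, which is the point $(n,n)$ of $X$. Give them the color of the other two tiles. Both $X$ and $Z$ avoid all three points exactly when the switch is satisfied.

Replacing coordinates by their ranks in the grid gives the stated bounds and (iii).

\textbf{From a realization to a segmentation.} Take a valid realization, cut each tile into its checkerboard, and extend the outer cells to infinity. The result is a $k$-segmentation of loss zero. It is a tree if the realization is obtained by recursive splitting. This proves (ii) and one direction of (i).

\textbf{Counting corners.} Let $\varphi$ be a function on the main points, extended by zero outside $Q$. For a point $v$ all of whose coordinates are wall coordinates, define
\[
\nabla\varphi(v)=\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_d\,\varphi(v^\sigma),
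\]
where $v^\sigma$ is the main point next to $v$ in the orthant $\sigma$. For the indicator of a box, $\nabla$ vanishes except at the $2^d$ corners. At a corner that is an upper end in $j$ directions, it equals $(-1)^j$.

Write $\chi$ as the sum, over the cells, of color times indicator. We claim that no cancellation occurs in $\nabla\chi(v)$.

First suppose that all coordinates of $v$ belong to original walls. A cell with a corner at $v$ is then a corner cell of its tile. Its color is the same sign $(-1)^j$, so it contributes $+1$.

Otherwise, some coordinate of $v$ is a jump of a single tile, and only cells of that tile have corners at $v$. Passing from one such cell to a neighboring one flips both the color and the sign. So all contributions agree.

It follows that $\sum_v|\nabla\chi(v)|=2^dk$.

\textbf{From a segmentation to a realization.} A $k$-segmentation of loss zero partitions the main points into $k'\le k$ boxes, each of color $+1$ or $-1$. View these boxes as having their sides at wall coordinates. The triangle inequality gives $2^dk\le2^dk'$. So $k'=k$, and no cancellation occurs for these boxes either. In particular, every corner of a box is a corner of a cell.

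All corners of a facet of a box therefore lie in the wall of its hyperplane. A wall is convex, so it contains the whole facet. Hence no box cuts through a cell, and each box is a union of cells. There are $k$ boxes and $k$ cells, so the boxes are the cells.

Thus every box of the segmentation contains exactly the main points of one cell. On the grid, the segmentation agrees with a realization of the layout of cells.

No wall passes through a facet of a tile from its inside to its outside. By Observation~\ref{obs}(i), all cells along this facet have the same reach. So the realized cells of a tile lie in the box defined by these reaches.

They also fill that box. Take a point of the box near some of its facets, and push it inward, perpendicular to these facets, until only cells of this tile are nearby. The cell that contains the moved point borders those facets, so it contains the original point too.

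We have obtained a realization of the original layout. It is valid because the points added for gates and switches are labeled correctly.
\end{proof}

\section{Lower Bounds}
\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Append $O(1)$ instructions with identity maps, so that every register is read once more after the original program ends.

\textbf{The layout.} Every cut below uses a new coordinate. Cut one slab off each side of a box $Q$, and let $R_0$ be the remaining box.

For the $t$th instruction, orient the picture so that its two registers are the left and bottom sides of $R_{t-1}$. All cuts of this step extend across $R_{t-1}$ in the other $d-2$ directions. A vertical wall $V$ and a horizontal wall $H$ divide $R_{t-1}$ into four parts, as in Figure~\ref{fig}. The upper right part is $R_t$. Divide the upper left part by a horizontal wall, the lower right part by a vertical wall, and the lower left part by one of each. Call these four walls \emph{wires}.

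Earlier walls avoid the interior of $R_t$, and later walls lie inside $R_t$. By Observation~\ref{obs}(i), the outside tiles along each side of $R_t$ have a common reach. We call it the value of that register at time $t$.

Let $u,v$ be the values of the two registers before the step, and $u',v'$ their values after it. Let $\bar u$ be the rightward reach of the lower left part along $V$, and $\bar v$ its upward reach along $H$. These too are well defined by Observation~\ref{obs}(i).

The \emph{value} of a horizontal wire is the downward reach of the tile above it. The value of a vertical wire is the leftward reach of the tile to its right. In the lower left part, each half of a wire has its own value.

At the left end of each horizontal wire, put a guard on the tile above it, with the left side as input. The guard requires that $u\ge1$ and that the wire's value there is at most $u$. At the right end, put a gate on the tile below the wire, with the top side as input. Its map is $f_1$ for the upper wire and $f_0$ for the lower one. It bounds $u'$, respectively $\bar u$, by this map applied to the wire's value there.

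Treat the vertical wires symmetrically, with $v$, $g_1$ and $g_0$. Finally, put a switch at the crossing of the two wires in the lower left part, with $X$ the lower left tile and $Z$ the upper right tile. It requires that the left and lower halves have positive values, and that the right half or the upper half has value $0$.

Each step adds eight tiles. Each wall contains $O(1)$ junctions of gates and switches, since a side is replaced as soon as its register is read. So each tile touches $O(1)$ of them, and Lemma~\ref{lem:rigid} applies.

\textbf{A valid realization gives an accepting run.} The two uncrossed wires give $u'\le f_1(u)$ and $v'\le g_1(v)$.

We claim that $\bar u\le f_0(u)$. If the right half of the lower horizontal wire has value $0$, then $\bar u\le f_0(0)=0$. Otherwise the switch forces the upper half of the crossing wire to have value $0$, while its lower half is positive. That wire is not straight, so the horizontal wire is straight by Observation~\ref{obs}(ii). Its value is at most $u$, and the claim follows. Symmetrically, $\bar v\le g_0(v)$.

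One of $V,H$ is straight, so $u'=\bar u$ or $v'=\bar v$. Hence $(u',v')$ is coordinatewise at most one of the two outcomes of the instruction. The other registers are unchanged.

All maps are nondecreasing. By induction, some run is at least the realization's register values at every time. The guards of the appended instructions show that this run ends the original program with all registers positive. A register that becomes $0$ stays $0$, so the program accepts.

\textbf{An accepting run gives a valid recursive realization.} Cut off the initial slabs with reach $n$. By symmetry, consider a step with outcome $(f_0(u),g_1(v))$, where $u,v\ge1$.

First cut along all of $V$, with $u'=\bar u=f_0(u)$. In the right part, cut along $H$ with $v'=g_1(v)$, and then along the vertical wire with value $v$. In the left part, cut along $H$ with $\bar v=0$, and then along both horizontal wires with value $u$. Last, cut along the two halves of the remaining wire, with value $0$ above and value $1$ below.

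Each of these cuts splits a box in two. The switch and the guards are satisfied. The other four gates are satisfied because $f_0\le f_1$ and $g_0(0)=0$. Continue inside $R_t$. Lemma~\ref{lem:rigid}(ii) now gives $\opt_k(D)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ov}]
Let $r=2d-1$, $S=3rq+1$ and $n=S+r+1$. Number the registers $1,\dots,r+1$ by listing the $d$ lower sides and then the $d$ upper sides, in the same order of directions. Consecutive registers are then perpendicular.

Each of the following is one instruction. Operations on one register take $f_0=f_1$ and leave the second register unchanged.
\begin{itemize}
\item $\mathrm{add}(i,c)$ sends $0$ to $0$, and sends $z\ge1$ to $z+c$, clipped to $[0,n]$.
\item $\mathrm{test}(i,A)$ rounds register $i$ to $A$.
\item $\mathrm{move}(i,c)$, for $c>0$, either does nothing or applies both $\mathrm{add}(i,-c)$ and $\mathrm{add}(i+1,c)$. Here $f_1$ and $g_0$ are identity maps.
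\end{itemize}
A \emph{sweep} performs, for $i=1,\dots,r$ in order, the instructions $\mathrm{move}(i,2^j)$ for $0\le j\le\log_2n$. A \emph{pass} performs $\mathrm{move}(i,1)$ for $i=1,\dots,r-1$. Let $K=\{3a:a\in[q]\}$. The program is as follows.
\begin{enumerate}
\item Set the registers to $(S,1,\dots,1)$, using tests with singleton sets.
\item Sweep. Then apply $\mathrm{test}(i,K)$ for each $i\le r$.
\item For each $t\in[h]$:
\begin{enumerate}
\item Apply $\mathrm{add}(1,1)$ and a pass. Then apply $\mathrm{test}(i,K\cup\{3a+1:a\in A_{i,t}\})$ for each $i\le r$.
\item Apply a pass and $\mathrm{add}(r,-1)$. Then apply $\mathrm{test}(i,K)$ for each $i\le r$.
\end{enumerate}
\item Sweep. Then apply $\mathrm{test}(r+1,\{S\})$.
\end{enumerate}
It has $O(h+\log q)$ instructions.

Suppose that $(a_1,\dots,a_r)$ is a solution. The first sweep can leave $3a_i$ in register $i$ for each $i\le r$, and the positive remainder in the last register. For each $t$, carry the added unit to a register $i$ with $a_i\in A_{i,t}$, and in step (b) carry it on to register $r$. The last sweep can reach $(1,\dots,1,S)$. No register becomes $0$.

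Conversely, take an accepting run. After Step 1 the registers sum to $S+r$. No value is clipped at $0$, so moves and tests never increase the sum. The additions of $+1$ and $-1$ in Step 3 occur equally often. Just before the last test, the sum is at least $S+r$. Therefore, between Step 1 and the last test, no test changes a value and no value is clipped at $n$.

After Step 2, register $i\le r$ thus holds $3a_i$ for some $a_i\in[q]$. Suppose it holds this value at the start of iteration $t$. After (a), the deviations from the values $3a_i$ lie in $\{-1,0,1\}$ and sum to $1$. The tests exclude $-1$. So exactly one register $i$ has deviation $1$, and its test shows that $a_i\in A_{i,t}$.

After (b), the deviations lie in $\{-1,0,1,2\}$ and are divisible by $3$, so they are all $0$. By induction on $t$, the tuple $(a_1,\dots,a_r)$ is a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
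Take $d=2$ and $h=2$. Let $A_{1,1}=A$ and $A_{1,2}=A'$, and let all other sets be empty. The instance has a solution exactly when $A\cap A'\ne\emptyset$.

Lemmas~\ref{lem:sim} and~\ref{lem:ov} give $k_0=O(\log q)$ and a dataset $D_0$ of $O(q\log q)$ points. If the sets intersect, $D_0$ has a $k_0$-tree of loss zero. Otherwise it has no $k_0$-segmentation of loss zero. Choose an even $q=2^{\Theta(k/(e+1))}$ such that $k_0\le k/(e+1)-1$.

\textbf{Copies and padding.} The lower left and upper right corners of the bounding box of $D_0$ are main points of color $+1$. Place $e+1$ copies of $D_0$ along an increasing diagonal, with a single point of label $-1$ between consecutive copies. Continue the diagonal with single points of labels $-1,+1,-1,\dots$, until there are $k-(e+1)k_0$ single points in all. Call the result $D$. Its \emph{pieces} are the single points and the bounding boxes of the copies.

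If the sets intersect, separating the pieces by vertical cuts gives $\opt_k(D)=0$.

A rectangle that meets two pieces contains the facing corners of two consecutive pieces, and these have different labels. So in a segmentation of loss zero, each rectangle meets at most one piece. If there are at most $k+e$ rectangles, some copy is therefore met by at most $k_0$ of them. This is possible only if the sets intersect.

\textbf{Proof of (ii).} The first machine builds the points that depend on $A$, and the second builds the rest. They run the protocol. The machine with the output looks for a copy that is met by at most $k_0$ rectangles. It sends the restriction to that copy, rounded to the grid, with labels other than $\pm1$ replaced by $1$. This takes $O(\log^2q)$ bits.

The machines answer ``intersecting'' if such a copy exists and the restriction has loss zero on both of their shares. This decides disjointness with probability at least $2/3$. So the protocol uses $\Omega(q)-O(\log^2q)$ bits, which is at least $2^{ck/(e+1)}$ for sufficiently small $c$.

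\textbf{Proof of (i).} Take $e=0$. Let $A$ be the odd numbers and $A'$ the even numbers in $[q]$. Then $\opt_k(D)>0$.

For an even $a<q$, adding $a$ to $A$ makes the optimum zero. It changes the maps of two gates, and only at the arguments $3a+1$ and $3a+2$. By Lemma~\ref{lem:rigid}(iii), some $k$-tree is therefore correct on all of $D$ except for a set $E_a$ of at most four points, which belong to these arguments.

The sets $E_a$ are pairwise disjoint. A subset of $D$ with positive optimum must meet all of them, so it has at least $q/2-1$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
We may assume $\gamma<1$. Let $r=2d-1$. Choose $c$ so that $r$-OV with $h\le c\log q$ cannot be decided in $O(q^{r-\gamma/2})$ time.

Lemmas~\ref{lem:sim} and~\ref{lem:ov} turn such an instance into a dataset with $N\le q\log^{O(1)}q$ and $k\le c'\log_2q$, where $c'$ depends only on $c$ and $d$. The construction takes $q\log^{O(1)}q$ time. We have $\opt_k(D)=0$ exactly when the instance has a solution.

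For $\beta=\gamma/(4c')$, the assumed algorithm would decide this in $q^{r-3\gamma/4}\log^{O(1)}q$ time, a contradiction. An $\alpha$-approximate $k$-tree has loss zero exactly when $\opt_k(D)=0$, and this can be checked in $O(Nk)$ time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seg}]
Use the pinwheel layout. It has a central rectangle surrounded by four arms $X_1,\dots,X_4$, where a short end of $X_i$ rests against the inner long side of $X_{i-1}$, with indices modulo $4$. Let $u_i$ be the reach of $X_i$ at its inner long side. Every choice of $u_1,\dots,u_4$ determines a realization.

At the T-junction of $X_i$, $X_{i-1}$ and the center, put a gate on $X_i$ with its short end as input. It requires $u_i\le f_i(u_{i-1})$. Given $A,A'\subseteq[n]$, let $f_1$ round to $A$, let $f_2$ round to $A'$, and let $f_3$ and $f_4$ be guards.

All four maps satisfy $f_i(z)\le z$, so in a valid realization all the $u_i$ are equal. Their common value is positive and lies in $A\cap A'$. Conversely, every element of $A\cap A'$ gives a valid realization.

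Each tile is the bar of at most one gate. So every step function in the proof of Lemma~\ref{lem:rigid} has exactly one jump, and $k=5\cdot4=20$. The dataset has $N=O(n)$ points, and it has a $20$-segmentation of loss zero exactly when $A\cap A'\ne\emptyset$.

Give the points of the first gate to one machine and the rest to the other. They can check whether a proposed segmentation has loss zero with $O(\log n)$ bits. The disjointness bound gives $\Omega(n)=\Omega(N)$ bits.
\end{proof}

\end{document}
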